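\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mcc}{\textsc{MotifCC}\xspace}
\newcommand{\vc}{\textsc{Vertex Cover}\xspace}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Approximation Threshold of Motif Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MotifCC is correlation clustering on complete $k$-uniform hypergraphs. For weights satisfying probability constraints, Gleich, Veldt and Wirth gave a $4(k-1)$-approximation and asked whether the dependence on~$k$ can be removed. Li, Puleo and Milenkovic lowered the factor to~$2k$.

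We obtain a factor strictly below two for every fixed $k\ge3$, namely $2-\frac1{6(k-1)}$. For large~$k$ we improve this to $2-(2-o(1))\frac{\ln\ln k}{\ln k}$ by semidefinite programming. The second bound is optimal up to the $o(1)$ term: approximation within $2-(2+o(1))\frac{\ln\ln k}{\ln k}$ is Unique Games-hard.
\end{abstract}

\section{Introduction}
In \textsc{Correlation Clustering}~\cite{BBC}, each pair of nodes carries evidence for or against lying in one cluster, and we seek the partition that contradicts the least evidence. \textsc{Motif Correlation Clustering} (\mcc)~\cite{LDPM} attaches the evidence to sets of~$k$ nodes, so that a network can be clustered by its triangles or other small patterns.

The main theorem of Gleich, Veldt and Wirth~\cite{GVW} on this problem is a $4(k-1)$-approximation under probability constraints. The best factor we know of in the literature is~$2k$~\cite{LPM}. We show that the right answer is below two for every~$k$, and we determine how fast it approaches two. Throughout, $k\ge3$ is a constant. The algorithms are randomized, their cost and running time are measured in expectation, and the degree of the polynomial running time depends on~$k$.

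\paragraph{Our results}
\begin{enumerate}
\item For every $k\ge3$, \mcc with probability constraints has a $\bigl(2-\frac1{6(k-1)}\bigr)$-approximation (Theorem~\ref{thm:all}).
\item It has a $\bigl(2-(2-o(1))\frac{\ln\ln k}{\ln k}\bigr)$-approximation, where $o(1)\to0$ as $k\to\infty$ (Theorem~\ref{thm:main}). This is our main result.
\item It is Unique Games-hard to approximate within $2-(2+o(1))\frac{\ln\ln k}{\ln k}$, even when all weights are $0$ or~$1$ (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Background and Previous Results}
Let $V$ be a set of $n$ nodes and $E_k$ the family of all its $k$-subsets, called hyperedges. A clustering pays $w_e^+\ge0$ if it splits~$e$, and $w_e^-\ge0$ if it places $e$ inside one cluster. The \emph{probability constraints} are $w_e^++w_e^-=1$, and we write $w_e=w_e^+$. The minimum total cost is~$\OPT$. A hyperedge that is kept together with probability~$y$ has expected cost
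\begin{equation}\label{eq:L}
L_e(y)=w_e(1-y)+(1-w_e)y\ \ge\ \min\{y,1-y\}.
\end{equation}
The function $L_e$ is $1$-Lipschitz. We abbreviate $B\cup\{v\}$ and $B\setminus\{v\}$ to $B+v$ and $B-v$, and omit set braces in subscripts.

\subsection{Motif Correlation Clustering}
Li et al.~\cite{LDPM} gave a $9$-approximation for $k=3$. Gleich et al.~\cite{GVW} rounded the same metric LP within $4(k-1)$. For the two-cluster version they also introduced pivoting on $(k-1)$-tuples, an idea we adapt in Section~\ref{sec:relax}. Li, Puleo and Milenkovic~\cite[Theorem~3.1]{LPM} reached $2k$ with a larger LP. For unrestricted weights, Fukunaga~\cite{Fuk} gave an $O(k\log n)$-approximation.

\subsection{Stronger Relaxations for Graphs}
For $k=2$, Cohen-Addad, Lee and Newman~\cite{CLN} first went below factor two, using the correlation rounding of~\cite{BRS,RT}. Building on~\cite{CLLN}, Cao et al.~\cite{Cao} introduced the \emph{cluster LP} and found solutions of cost $(1+\varepsilon)\OPT$ by preclustering and correlation rounding. They rounded it by combining Kleinberg--Tardos sampling~\cite{KT} with pivoting~\cite{ACN}, analyzed through budget functions. Azizeddin and Kipouridis~\cite{AK} run the sampling for a Poisson number of steps before pivoting, and add an SDP to get just below~$4/3$. Section~\ref{sec:relax} follows the broad plan of~\cite{Cao}, with a different substitute for preclustering. Section~\ref{sec:all} uses budgets as in~\cite{Cao} and the two-phase schedule of~\cite{AK}.

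For \vc in graphs of maximum degree~$d$, Halperin~\cite{Hal} obtained the factor $2-(2-o(1))\frac{\ln\ln d}{\ln d}$, and Austrin, Khot and Safra~\cite{AKS} proved matching Unique Games-hardness. Our Gaussian estimate in Section~\ref{sec:main} is modeled on Halperin's. Giving each node to a class that holds most of its LP weight is familiar from edge-colored clustering~\cite{AVB,Vel}. In \mcc, however, no classes are given, and clusters have unbounded size and unboundedly many competitors. Most of Section~\ref{sec:main} is spent extracting a \vc-like structure from the relaxation.

\section{A Relaxation with Polynomially Many Labels}\label{sec:relax}
Fix $\varepsilon\in(0,1]$, and put $N=\lceil3\ln(2k/\varepsilon)\rceil$ and $\gamma=4N/(\varepsilon k)$. For a $(k-1)$-set $A$, let
\[\Gamma(A)=A\cup\{v\notin A: w_{A+v}\ge1/4\}.\]
A \emph{container} is a union of at most $N$ such sets. A \emph{label}~$a$ consists of a container~$T_a$, an integer $s_a$ with $k\le s_a\le|T_a|\le(1+\gamma)s_a$, and an index in $\{1,\dots,n\}$ that only serves to provide copies. There are polynomially many labels. Set
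\[d_a=|T_a|-s_a,\qquad \pen_a=\frac{\varepsilon}{4N}\,d_a\binom{s_a}{k-1}.\]

\begin{lemma}\label{lem:container}
There is a clustering whose non-singleton clusters $S$ have distinct labels $a=a(S)$, with $S\subseteq T_a$ and $|S|=s_a$, and whose cost plus $\sum_S\pen_{a(S)}$ is at most $(1+\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Take an optimal clustering, and break clusters of size below~$k$ into singletons at no cost. For each remaining non-singleton cluster $S$, of size~$s$, let
\[I(S)=\sum_{e\subseteq S}(1-w_e),\qquad J(S)=\sum_{e:\,|e\cap S|=k-1}w_e.\]
Since $k-1>k/2$, no hyperedge is counted twice, so $\sum_S(I(S)+J(S))\le\OPT$.

For $v\in S$, let $\nu_v$ be the average of $1-w_e$ over $v\in e\subseteq S$. Isolating $v$ cannot lower the cost, so $\nu_v\le1/2$. Let $A$ be a uniform $(k-1)$-subset of~$S$. Markov's inequality gives $\Pr[v\notin\Gamma(A)]\le\frac43\nu_v\le\frac23$ for $v\in S$, and $\Pr[v\in\Gamma(A)]\le4\,\E w_{A+v}$ for $v\notin S$. Let $T$ be the union of $N$ independent copies of $\Gamma(A)$, and let $K$ count the hyperedges inside $S$ but not inside~$T$. Then
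\[\E K\le\binom{s-1}{k-1}\sum_{v\in S}2\nu_v(2/3)^N=2k(2/3)^NI(S)\le\varepsilon I(S),
\qquad \binom s{k-1}\E|T\setminus S|\le4NJ(S).\]
Hence some container $T$, with $d=|T\setminus S|$, satisfies
\begin{equation}\label{eq:cont}
K+\frac{\varepsilon}{4N}\,d\binom s{k-1}\le\varepsilon\,(I(S)+J(S)).
\end{equation}
Make the nodes of $S\setminus T$ singletons, at extra cost at most~$K$, and let $s'=|S\cap T|$. If $s'\ge k$ and $d\le\gamma s'$, give $S\cap T$ an unused label with container $T$ and size~$s'$. Its penalty is at most the second term of~\eqref{eq:cont}. Otherwise break $S\cap T$ into singletons. This is free if $s'<k$. If $d>\gamma s'$, it costs at most $\binom{s'}k\le\frac{d}{\gamma k}\binom{s}{k-1}$, which equals that second term. Summing~\eqref{eq:cont} over $S$ finishes the proof.
\end{proof}

Let $M=\lceil k^3(4N/\varepsilon)^2((1+\gamma)k)^{2k-2}\rceil$, a constant. Our LP gives each label $a$ a mass $m_a\ge0$ and a Sherali--Adams system. That is, for each $U\subseteq V$ with $|U|\le M+k$ there is a nonnegative measure $\mu_{a,U}$ of total mass $m_a$ on the subsets of $U\cap T_a$. For $U'\subseteq U$, the measure $\mu_{a,U'}$ is the image of $\mu_{a,U}$ under $S\mapsto S\cap U'$. Write $y^a_B=\mu_{a,B}(\{B\})$, so that $y^a_\varnothing=m_a$, and $y^a_B=0$ unless $B\subseteq T_a$. With $y_B=\sum_ay^a_B$, the program is
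\begin{equation}\label{eq:LP}
\begin{array}{lll}
\text{minimize}&\multicolumn{2}{l}{L+P,\quad\text{where }L=\sum_eL_e(y_e)\text{ and }P=\sum_am_a\pen_a,}\\[3pt]
\text{subject to}&\sum_{v\notin B}y^a_{B+v}=(s_a-|B|)\,y^a_B&\text{for all $a$ and }|B|\le k,\\[3pt]
&y_v\le1&\text{for all }v\in V.
\end{array}
\end{equation}
It has polynomial size. The clustering of Lemma~\ref{lem:container} gives an integral solution of value at most $(1+\varepsilon)\OPT$. The next lemma is correlation rounding~\cite{BRS,RT}, arranged so that the penalty pays for the error.

\begin{lemma}\label{lem:sample}
Given a feasible solution and a label with $m_a>0$, we can compute in polynomial time a distribution $\mathcal D_a$ on sets $S\subseteq T_a$, a mixture of at most $2^M$ product distributions, such that
\[m_a\Pr[v\in S]=y^a_v\ \text{ for all }v,\qquad \sum_e\bigl|m_a\Pr[e\subseteq S]-y^a_e\bigr|\le m_a\pen_a.\]
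\end{lemma}
\begin{proof}
Drop the subscript~$a$, let $t=|T|$, and normalize the measures to have mass one. Let $X_v$ indicate that $v$ is included. Each expectation below involves at most $M+k$ of these variables at a time, so it is well defined. The constraint for $B=\varnothing$ says $\sum_{v\in T}\Pr[X_v=0]=d$.

Draw $v_1,\dots,v_k\in T$ independently and uniformly, and let $Y_j=X_{v_1}\cdots X_{v_j}$. For $R\subseteq T$ with $|R|\le M$, put $\Phi(R)=\sum_{j<k}\E\Var(Y_j\mid X_R)$, averaging also over the~$v_i$. Since $\Var(Y_j)\le\Pr[Y_j=0]$, we have $\Phi(\varnothing)\le k^2d/t$. As $\Phi\ge0$, adding nodes greedily finds a set $R$ with $|R|<M$ such that, for uniform $u\in T$,
\[\frac{k^2d}{tM}\ \ge\ \Phi(R)-\E_u\Phi(R+u)=\sum_{j<k}\E\,\frac{\Cov(Y_j,X_u\mid X_R)^2}{\Var(X_u\mid X_R)}.\]
The equality is the law of total variance for a binary~$X_u$, with $0/0=0$. Also $\E\Var(X_u\mid X_R)\le d/t$, so Cauchy--Schwarz gives
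\[\sum_{j<k}\E\bigl|\Cov(Y_j,X_{v_{j+1}}\mid X_R)\bigr|\le\frac{k^{3/2}d}{t\sqrt M}.\]
By telescoping, the left side is at least $\E\bigl|\E[Y_k\mid X_R]-\prod_i\E[X_{v_i}\mid X_R]\bigr|$.

Let $\mathcal D_a$ sample $X_R$ and then include each $v$ independently with probability $\E[X_v\mid X_R]$. Node marginals are preserved. The total normalized error on hyperedges is at most $t^k$ times the last bound. By the choice of~$M$, this is at most $\frac{\varepsilon}{4N}d(s/k)^{k-1}\le\pen_a$.
\end{proof}

A \emph{fractional cover}, or solution of the cluster LP, is a system of weights $z_S\ge0$ on subsets of~$V$ with $\sum_{S\ni v}z_S=1$ for all~$v$. Its cost is $\sum_eL_e(\sum_{S\supseteq e}z_S)$.

\begin{corollary}\label{cor:cover}
In polynomial time we can find a fractional cover of cost at most $(1+\varepsilon)\OPT$ and total weight at most~$2n$, given as a nonnegative combination of polynomially many product distributions.
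\end{corollary}
\begin{proof}
Take $\sum_am_a\mathcal D_a$ for an optimal solution of~\eqref{eq:LP}, and add weight $1-y_v$ to each singleton~$\{v\}$. By Lemma~\ref{lem:sample} the cost is at most $L+P$. Moreover $\sum_am_a\le\sum_am_as_a\le n$.
\end{proof}

\section{Below Two for Every Motif Size}\label{sec:all}
\subsection{The $2-\frac1{6(k-1)}$ approximation}
In this section $z$ is any fractional cover and $y_B=\sum_{S\supseteq B}z_S$. Distinct nodes $u,v$ are \emph{neighbors} if $y_{uv}>1/2$. Every set $B$ with $y_B>1/2$ is therefore a clique of neighbors. Let $\theta=\frac2{5(k-1)}$. Algorithm~\ref{alg:all} runs in expected polynomial time on the cover of Corollary~\ref{cor:cover}.

\begin{algorithm}[ht]
\caption{Sample, then pivot on majority neighbors}\label{alg:all}
\begin{algorithmic}[1]
\State $W\gets V$, $Z\gets\sum_Sz_S$
\For{a Poisson$(\theta Z)$ number of rounds}
\State Draw $S$ with probability $z_S/Z$. Output $S\cap W$ if nonempty, and remove it from $W$.
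\EndFor
\While{$W\ne\varnothing$}
\State Draw a pivot $p\in W$ uniformly, and then $S\ni p$ with probability $z_S$.
\State Output $p$ together with its neighbors in $S\cap W$, and remove this cluster from $W$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
For $k\ge3$, the expected cost of Algorithm~\ref{alg:all} is at most $2-\frac{0.18}{k-1}$ times the cost of~$z$. Consequently \mcc with probability constraints has a $\bigl(2-\frac1{6(k-1)}\bigr)$-approximation.
\end{theorem}

We charge the pivot phase to budgets, and verify the charging on each set of $k+1$ nodes. The budgets beat factor two on positive weight with $y_e$ well above~$1/2$, and the sampling phase supplies the gain elsewhere. With $\beta=\theta/4=\frac1{10(k-1)}$, $x=1-y$ and $h=2y-1$, define
\[b^-(y)=2y,\qquad b^+(y)=\begin{cases}1+\beta&\text{if }y\le1/2,\\ 2x-xh/2&\text{if }y>1/2.\end{cases}\]
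The \emph{budget} of $e$ is $w_eb^+(y_e)+(1-w_e)b^-(y_e)$.

Fix a set $Q$ of $k+1$ nodes. For the rest of this subsection, all nodes and neighbors are taken in~$Q$. For $p\in Q$ put
\[q=y_Q,\quad r_p=y_{Q-p}-q,\quad x_p=1-y_{Q-p},\quad h_p=2y_{Q-p}-1,\quad f_p=\frac{x_ph_p}2=\frac{h_p(1-h_p)}4.\]
Thus $r_p$ is the weight of the sets with $S\cap Q=Q-p$. Let $t_p\le1$ be the weight of the sets containing $p$ and some neighbor of~$p$. Call $p$ \emph{universal} if all other nodes are its neighbors. Let $i_p=q$ if $p$ is universal, and $i_p=0$ otherwise. If $Q\subseteq W$ and $p$ is the pivot, the new cluster meets $Q-p$ with probability $t_p$ and contains it with probability~$i_p$. The expected budget released by $Q-p$ minus its expected cost is then a convex combination of
\[\sigma_p^+=t_p\,(b^+(y_{Q-p})-1)+i_p\qquad\text{and}\qquad\sigma_p^-=2t_p\,y_{Q-p}-i_p.\]
Let $\sigma_p=\min\{\sigma_p^+,\sigma_p^-\}$. Call $p$ \emph{critical} if it has a neighbor and $y_{Q-p}>1/2$. In that case
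\[\sigma_p^+=i_p-t_p(h_p+f_p).\]
A universal node $u$ has $t_u>1/2$. Writing $g_u=q(2t_u-1)\in[0,q]$, it satisfies
\begin{equation}\label{eq:univ}
\sigma_u^-\ge g_u,\qquad\text{and}\qquad\sigma_u^+\ge g_u\ \text{ unless $u$ is critical}.
\end{equation}
So the only terms that can be negative are $\sigma_p^+$ for critical~$p$.

\begin{lemma}\label{lem:credit}
Let $p$ be critical.
\begin{enumerate}
\item Every neighbor $u$ of $p$ is universal and has $g_u\ge y_{pu}h_p\ge h_p/2$. Also $q\ge h_p/2\ge f_p$.
\item Suppose that $v\neq p$ is also critical and $q\le1/2$. Then every $u\notin\{p,v\}$ is universal, $\xi_u:=t_u-q-r_p-r_v\ge0$, and $g_u\ge(h_p+h_v)(1/2+\xi_u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Q-p$ is a clique, so a neighbor $u$ of $p$ is universal and $1\ge t_u\ge y_{pu}+r_p$. Hence $r_p<1/2$ and $h_p=2q+2r_p-1<2q$. Moreover
\[g_u\ge q(2y_{pu}+2r_p-1)=y_{pu}h_p+(y_{pu}-q)(1-2r_p)\ge y_{pu}h_p.\]
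In the second part, $Q-p$ and $Q-v$ are cliques, so $u$ is universal. The sets with $S\cap Q\in\{Q,Q-p,Q-v\}$ all count toward~$t_u$, so $\xi_u\ge0$ and $q+r_p+r_v\le1$. The latter gives $H:=h_p+h_v\le2q$. Therefore
\[g_u=q(H+1-2q+2\xi_u)=H/2+(1-2q)(q-H/2)+2q\xi_u\ge H(1/2+\xi_u).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:tuple}
For every set $Q$ of $k+1$ nodes, $\sum_{p\in Q}\sigma_p\ge0$.
\end{lemma}
\begin{proof}
We may assume that some node is critical. If $Q$ is not a clique, then $q\le1/2$ and each pair of non-neighbors contains every critical node. There are then at most two critical nodes, and none is universal.

\paragraph{Case 1: $Q$ is not a clique and only $p$ is critical}
Write $h=h_p$ and $f=f_p$. It suffices that the other nodes contribute $t_ph+f$. Let $p$ have $d$ neighbors, where $1\le d\le k-1$. Summing over these neighbors, $t_p\le\sum_uy_{pu}-(d-1)q$. By~\eqref{eq:univ} and Lemma~\ref{lem:credit}, they contribute at least
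\[\max\{\,t_ph+(d-1)qh,\ dh/2\,\}.\]
If $d\ge3$, this is at least $h+f$ and we are done. Each non-neighbor $v$ has $i_v=0$, $t_v\ge y_{Q-p}=(1+h)/2$ and $q\le y_{Q-v}\le1/2$. Hence $\sigma_v\ge\min\{q,\beta(1+h)/2\}$. If the minimum is~$q$, one non-neighbor already pays for~$f$. Otherwise, the amount available beyond $t_ph$ is at least
\[\frac{1+h}{20}\quad\text{if }d=1,\qquad\qquad\frac{1+h}{40}+\frac{h^2}2\quad\text{if }d=2,\]
using $(k-1)\beta=1/10$, $(k-2)\beta\ge1/20$ and $q\ge h/2$. These exceed $f$ by $(5h^2-4h+1)/20$ and $(30h^2-9h+1)/40$, respectively, and both quadratics are positive.

\paragraph{Case 2: $Q$ is not a clique and $p,v$ are critical}
Let $\xi=\sum_{u\ne p,v}\xi_u$. The other $k-1\ge2$ nodes contribute at least $(h_p+h_v)(1+\xi)$. A set counted by $t_p$ either contains $Q-v$ or is counted by some~$\xi_u$. So $t_p\le1-x_v+\xi$, and likewise $t_v\le1-x_p+\xi$. The total is thus at least
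\[h_px_v+h_vx_p-\tfrac12(h_px_p+h_vx_v).\]
This is nonnegative, because $h_px_v+h_vx_p-(h_px_p+h_vx_v)=2(x_p-x_v)^2$.

\paragraph{Case 3: $Q$ is a clique}
Number the nodes so that $r_1\ge r_2\ge\dots\ge r_{k+1}$. For distinct $p,i,j$, the covering constraint at a fourth node gives $q+r_p+r_i+r_j\le1$, that is, $x_p\ge r_i+r_j$. For critical $p$ we get
\begin{equation}\label{eq:clique}
\sigma_p^+\ge q-h_p-x_p/2=x_p/2-r_p\ge(r_i+r_j)/2-r_p.
\end{equation}
Let $D=\max\{0,-\sigma_1\}+\max\{0,-\sigma_2\}$. It suffices to show $\sigma_u\ge D/2$ for every $u\ge3$. By~\eqref{eq:clique}, $D\le r_1+r_2-2r_3$, and a critical $u\ge3$ has $\sigma_u^+\ge(r_1+r_2)/2-r_3\ge D/2$. By~\eqref{eq:univ}, it remains to show $g_u\ge D/2$.

If $q>1/2$, then $t_u\ge q+r_1+r_2$ gives $g_u\ge r_1+r_2\ge D$. If $q\le1/2$, a critical $p$ has $-\sigma_p^+\le h_p+f_p-q\le h_p$. So $D$ is at most the sum of $h_p$ over critical $p\in\{1,2\}$, and Lemma~\ref{lem:credit} shows that $g_u$ is at least half of that sum.
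\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
We bound the pivot phase first, and then add the sampling phase.

\paragraph{The pivot phase}
A hyperedge $e\subseteq W$ incurs its cost, and releases its budget, in the first round whose cluster meets it. Suppose the pivot lies in~$e$. Then $e$ stays together with probability at most~$y_e$, and exactly $y_e$ if $y_e>1/2$, so its budget covers its expected cost. Group the remaining pairs $(p,e)$ by $Q=e+p$. By Lemma~\ref{lem:tuple}, each group releases at least its cost in expectation. Summing over rounds, the expected cost of the phase is at most the total budget of the hyperedges inside $W$ when it starts.

\paragraph{Combining the phases}
Fix $e$, and let $y=y_e$, $x=1-y$ and $h=2y-1$. The sets meeting $e$ have total weight $\tau$ with $1\le\tau\le y+kx$. Put $u=\theta\tau\le3/5$ and $\varphi=(1-\mathrm e^{-u})/\tau\le1$. The sampling phase leaves $e$ untouched with probability $\mathrm e^{-u}=1-\tau\varphi$. It keeps $e$ together with probability $y\varphi$ and splits it with probability $(\tau-y)\varphi$. Including the budget, the coefficient of $1-w_e$ is
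\[y\varphi+2y(1-\tau\varphi)\le(2-\varphi)y.\]
If $y\le1/2$, the coefficient of $w_e$ is
\[1-y\varphi+\beta\mathrm e^{-u}\le(2-\varphi+2\beta\mathrm e^{-u})\,x.\]
If $y>1/2$, then $\tau h-y\le x((k-1)h-1)$, and the coefficient of $w_e$ is
\[2x+\varphi(\tau h-y)-\mathrm e^{-u}xh/2\le(2-\varphi)x+xh\bigl((k-1)\varphi-\mathrm e^{-u}/2\bigr)\le(2-\varphi)x.\]
For the last step, $\tau\le(k+1)/2$ gives $u\le2/5$, so $(k-1)\varphi\,\mathrm e^u=\frac25(\mathrm e^u-1)/u\le\mathrm e^{2/5}-1<1/2$.

Finally, $\varphi\ge\theta\mathrm e^{-u/2}$ and $\mathrm e^{-u/2}\ge0.7$, so
\[\varphi-2\beta\mathrm e^{-u}\ge\theta\bigl(\mathrm e^{-u/2}-\mathrm e^{-u}/2\bigr)\ge0.45\,\theta=\frac{0.18}{k-1}.\]
This proves the first claim. The second follows from Corollary~\ref{cor:cover} with $\varepsilon=1/(200k)$.
\end{proof}

\section{The Optimal Factor for Large Motifs}\label{sec:main}
\subsection{The $2-(2-o(1))\frac{\ln\ln k}{\ln k}$ approximation}
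We return to the variables of~\eqref{eq:LP}. In this section $k$ exceeds a sufficiently large absolute constant, and all implied constants are absolute. Set
\[\ell=\ln k,\qquad\varepsilon=\frac1\ell,\qquad\rho=\frac{\ell^3}k,\qquad\eta=\frac1{\ell^2},\qquad\delta=\frac{\ln\ell-2\ln\ln\ell}{2\ell}.\]
Then $\gamma=O(\ell^2/k)$, so we may assume $\gamma\le\rho/4$, $8\rho\le1/20$ and $\eta\le\delta\le1/10$.

Let $\dist(a,b)=|T_a\triangle T_b|/|T_a\cup T_b|$ be the Jaccard distance, which obeys the triangle inequality. If $\dist(a,b)\le1/10$, then $s_a+s_b\ge1.9\,|T_a\cup T_b|/(1+\gamma)>|T_a\cup T_b|$. So the clustering of Lemma~\ref{lem:container} never uses two such labels. We add to~\eqref{eq:LP} the constraints
\begin{equation}\label{eq:ball}
\sum_{b:\,\dist(a,b)\le1/20}m_b\le1\qquad\text{for all }a.
\end{equation}
We also require a unit vector $\bx_0$ and vectors $\bx_{a,v}$ with
\begin{equation}\label{eq:sdp}
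\begin{gathered}
\langle\bx_0,\bx_{a,v}\rangle=y^a_v,\qquad\langle\bx_{a,u},\bx_{a,v}\rangle=y^a_{\{u,v\}},\\
\langle\bx_{a,u},\bx_{b,v}\rangle=0\quad\text{if $a\ne b$, and $u=v$ or }\dist(a,b)\le1/10.
\end{gathered}
\end{equation}
The integral solution remains feasible with $\bx_{a,v}=y^a_v\bx_0$. Solving this SDP therefore gives $L+P\le(1+\varepsilon)\OPT$.\footnote{As usual we treat the vectors as exact. The ellipsoid method meets the linear constraints exactly and~\eqref{eq:sdp} up to an exponentially small error. The vectors are used only in Lemma~\ref{lem:gauss}, whose estimates absorb such an error.}

\paragraph{Families}
The \emph{ball} of a label consists of all labels within distance $\rho$ of it. A label is \emph{popular} if its ball has mass greater than~$1/3$. Join two popular labels when their balls intersect. A \emph{family} is the union of the balls in one connected component, so distinct families are disjoint.

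No shortest path in this graph has five vertices $a_0,\dots,a_4$. Otherwise the balls of $a_0,a_2,a_4$ would be disjoint and within $5\rho$ of~$a_2$, contradicting~\eqref{eq:ball}. So every family has diameter at most~$8\rho$. Define $m_F$, $y^F_B$ and $\bx_{F,v}$ by summing over the labels in a family~$F$. By~\eqref{eq:ball} and~\eqref{eq:sdp},
\begin{equation}\label{eq:fam}
m_F\le1,\quad\langle\bx_0,\bx_{F,v}\rangle=y^F_v,\quad\langle\bx_{F,u},\bx_{F,v}\rangle=y^F_{\{u,v\}},\quad\langle\bx_{F,v},\bx_{F',v}\rangle=0\ \ (F\ne F').
\end{equation}
A family $F$ \emph{claims} $v$ if $y^F_v\ge1/2-\delta$. At most two families claim a node. If two do, the node is \emph{contested}, and $y^F_v\le1/2+\delta$ for both.

\begin{algorithm}[ht]
\caption{Rounding by families}\label{alg:main}
\begin{algorithmic}[1]
\State Solve~\eqref{eq:LP} with~\eqref{eq:ball} and~\eqref{eq:sdp}, form the families, and draw a standard Gaussian vector $\bg$.
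\For{each node $v$}
\State If exactly one family claims $v$, that family \emph{owns} $v$.
\State If two do, the one with larger $\langle\bg,\bx_{F,v}\rangle$ owns $v$.
\EndFor
\For{each family $F$, independently}
\State Pick $a\in F$ with probability $m_a$, or skip $F$ with probability $1-m_F$.
\State Draw $S\sim\mathcal D_a$, and output the nodes of $S$ owned by $F$ as one cluster.
\EndFor
\State Output every remaining node as a singleton.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all sufficiently large $k$, Algorithm~\ref{alg:main} approximates \mcc with probability constraints within the factor
\[2-\frac{2\ln\ln k-4\ln\ln\ln k-O(1)}{\ln k}.\]
\end{theorem}

The proof rests on three lemmas. Lemma~\ref{lem:split} shows that a hyperedge with large $y_e$ typically draws almost all of this value from one family. If that share is above $1/2+\delta$, the family owns the hyperedge. If it is below $1/2-\delta$, we can afford to split the hyperedge. In between, the family may have to win $k$ contests at once. Lemma~\ref{lem:crowd} shows that, outside a negligible set of hyperedges, all but $\ell^6$ of the contested nodes have nearly the same vector. Lemma~\ref{lem:gauss} then shows that the family wins every contest with probability at least~$10\delta$.

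Let $\hat y_e=\max_Fy^F_e$, or $0$ if there is no family. Let $\Delta_e=\sum y^a_ey^b_e$, summed over ordered pairs of labels with $\dist(a,b)>\rho$.

\begin{lemma}\label{lem:split}
If $y_e\ge2/5$, then $y_e-\hat y_e\le15\Delta_e$. Moreover $\sum_e\Delta_e\le\frac{8L}{\rho(k-1)}=O(\ell^{-3})L$.
\end{lemma}
\begin{proof}
By averaging, there is a label $a$ such that the labels outside its ball contribute at most $\Delta_e/y_e$ to~$y_e$. If $\Delta_e/y_e<1/15$, the ball has mass above $2/5-1/15=1/3$. It then lies in a family, and $y_e-\hat y_e\le\Delta_e/y_e\le\frac52\Delta_e$. Otherwise $y_e\le15\Delta_e$. This proves the first claim.

Now suppose $\dist(a,b)>\rho$, $|T_a|\ge|T_b|$ and $e\subseteq T_a\cap T_b$. Then $|T_a\setminus T_b|\ge\rho s_a/2$. The size constraint in~\eqref{eq:LP}, together with $y^a_{e+v}\le y^a_e$, gives
\[\sum_{v\notin T_b}y^a_{e+v}\ge(s_a-|T_a\cap T_b|)\,y^a_e=(|T_a\setminus T_b|-d_a)\,y^a_e\ge\frac{\rho s_a}4\,y^a_e.\]
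For a $(k+1)$-set $Q$, put $\omega_Q=\sum_ay^a_Q/s_a$. Multiply the last inequality by $y^b_e/s_a$ and sum over such pairs to get
\begin{equation}\label{eq:delta}
\Delta_e\le\frac8\rho\sum_{v\notin e}\omega_{e+v}\sum_{b:\,v\notin T_b}y^b_e\le\frac8\rho\sum_{v\notin e}\omega_{e+v}\,(y_e-y_{e+v}).
\end{equation}
Fix $Q$, and let $r_v=y_{Q-v}-y_Q$ for $v\in Q$. For each $u\in Q$, the measures $\mu_{a,Q}$ show that $y_Q+\sum_{v\ne u}r_v\le y_u\le1$. Summing over $u$ gives $k\sum_vr_v\le(k+1)(1-y_Q)$, which rearranges to
\[(k-1)\sum_{v\in Q}r_v\le\sum_{v\in Q}(1-y_{Q-v}).\]
Sum~\eqref{eq:delta} over $e$, group the terms by $Q=e+v$, and apply this inequality:
\[\sum_e\Delta_e\le\frac8{\rho(k-1)}\sum_e(1-y_e)\sum_{v\notin e}\omega_{e+v}\le\frac8{\rho(k-1)}\sum_e(1-y_e)y_e.\]
The second step uses the size constraint again. By~\eqref{eq:L}, the last sum is at most~$L$.
\end{proof}

Call a node $v$ \emph{peripheral} for $F$ if it is contested, claimed by~$F$, and has $y^F_v<m_F-\eta$. Let $\Pi_F$ be the set of these nodes. A hyperedge $e$ is \emph{crowded} if some family has $y^F_e\ge1/2-\delta$ and $|e\cap\Pi_F|>\ell^6$.

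\begin{lemma}\label{lem:crowd}
The number of crowded hyperedges is $O(\ell^{-2})L$.
\end{lemma}
\begin{proof}
Fix $F$ and write $\Pi=\Pi_F$. For $a,b\in F$, the diameter bound gives $|T_a\cup T_b|\le2s_a$. Hence $|T_a\triangle T_b|\le16\rho s_a$ and $d_b\le\rho s_a$, so
\[\sum_{v\in T_a}(m_b-y^b_v)+\sum_{v\notin T_a}y^b_v\le m_b\,(|T_a\triangle T_b|+d_b)\le17\rho s_am_b.\]
Sum over $b\in F$. Each peripheral node contributes at least $\eta$ to the left side, so $|\Pi|\le17\rho s_a/\eta=17\ell^5s_a/k$ for every $a\in F$.

Let $j_e=|e\cap\Pi|$. Iterating the size constraint gives $\sum_{e\supseteq B}y^a_e=\binom{s_a-|B|}{k-|B|}y^a_B$. We use this for $|B|=2$ and then for $|B|=1$:
\[\sum_ej_e(j_e-1)y^a_e\le\binom{s_a-2}{k-2}|\Pi|\sum_{u\in\Pi}y^a_u=|\Pi|\,\frac{k-1}{s_a-1}\sum_ej_ey^a_e\le17\ell^5\sum_ej_ey^a_e.\]
Put $A_i(F)=\sum_{e:\,j_e\ge1}j_e^{\,i}\,y^F_e$. Summing over $a\in F$ and applying Cauchy--Schwarz gives $A_2\le18\ell^5A_1\le18\ell^5\sqrt{A_0A_2}$, so $A_2\le324\ell^{10}A_0$. Each hyperedge that is crowded because of $F$ contributes at least $\frac25\ell^{12}$ to~$A_2$. There are thus $O(\ell^{-2})A_0(F)$ of them.

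It remains to show $\sum_FA_0(F)=O(L)$. Every term $y^F_e$ in this sum is at most $1/2+\delta\le3/5$, since $e$ contains a node of~$\Pi_F$. Fix~$e$. If $y_e\le4/5$, its terms total at most $y_e\le4L_e(y_e)$. If $y_e>4/5$ and $\hat y_e>3/5$, they total at most $y_e-\hat y_e$. If $y_e>4/5$ and $\hat y_e\le3/5$, they total at most $y_e\le4(y_e-\hat y_e)$. By Lemma~\ref{lem:split}, $\sum_FA_0(F)\le4L+60\sum_e\Delta_e=O(L)$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $e$ is not crowded and $y^F_e\ge1/2-\delta$, then $F$ owns all nodes of $e$ with probability at least $10\delta$.
\end{lemma}
\begin{proof}
The family $F$ claims every node of $e$, so we may assume that some are contested. For a contested $v\in e$ with rival family~$F_v$, let $\bd_v=\bx_{F,v}-\bx_{F_v,v}$. We need $\langle\bg,\bd_v\rangle>0$ for all such~$v$. Choose a contested $u\in e$, non-peripheral if possible, and let $\bc=2\bx_{F,u}-\bx_0$. By~\eqref{eq:fam}, $\bc$ is a unit vector. We have
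\[\bd_v-\bc=(\bx_0-\bx_{F,v}-\bx_{F_v,v})+2(\bx_{F,v}-\bx_{F,u}).\]
The first bracket has squared norm $1-y^F_v-y^{F_v}_v\le2\delta$. The second has squared norm $y^F_u+y^F_v-2y^F_{\{u,v\}}$. This is at most $4\delta$, because $y^F_{\{u,v\}}\ge y^F_e\ge1/2-\delta$. If $v$ is non-peripheral, then so is~$u$, and $y^F_{\{u,v\}}\ge y^F_u+y^F_v-m_F$ improves the bound to~$2\eta$. With $\sigma=\sqrt{2\delta}+\sqrt{8\eta}$, we conclude that
\[\|\bd_v-\bc\|\le6\sqrt\delta\ \text{ always},\qquad\|\bd_v-\bc\|\le\sigma\ \text{ if $v$ is non-peripheral}.\]

Write $\bg=G\bc+\bg'$, where $G$ is standard normal and $\bg'\perp\bc$ is independent of~$G$. Condition on $G\ge t$, where $t=\sigma\sqrt{2\ln(4k)}/(1-6\sqrt\delta)$. Since $\langle\bc,\bd_v\rangle\ge1-6\sqrt\delta$,
\[\langle\bg,\bd_v\rangle\ge\sigma\sqrt{2\ln(4k)}+\langle\bg',\bd_v-\bc\rangle.\]
The last term is a centered Gaussian of variance at most $\|\bd_v-\bc\|^2$. So $F$ loses a given non-peripheral node with probability at most $1/(4k)$. As $\sigma^2\ge2\delta$, it loses a given peripheral node with probability at most $(4k)^{-1/18}$. By a union bound, it loses some node with probability at most $1/4+\ell^6(4k)^{-1/18}\le1/2$.

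Finally, $\sigma^2=2\delta+8\sqrt\delta/\ell+8/\ell^2$, so $t^2/2=2\delta\ell+o(1)=\ln\ell-2\ln\ln\ell+o(1)$. The probability we want is at least
\[\tfrac12\Pr[G\ge t]=\Omega\bigl(\mathrm e^{-t^2/2}/t\bigr)=\Omega\bigl((\ln\ell)^{3/2}/\ell\bigr),\]
which exceeds $10\delta$ for large~$k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $p_e=\sum_Fy^F_e\Pr[F\text{ owns all of }e]$. The sampled sets are independent of~$\bg$, and at most one family owns~$e$. By Lemma~\ref{lem:sample}, the probabilities that the hyperedges stay together differ from the $p_e$ by at most $P$ in total. So the expected cost is at most $\sum_eL_e(p_e)+P$. Put $\alpha=2/(1+2\delta)\in[5/3,2]$.

\paragraph{Negative mistakes}
Families are disjoint, so $p_e\le y_e$ for every~$e$.

\paragraph{Positive mistakes}
We claim that a hyperedge that is not crowded has $1-p_e\le\alpha(1-\hat y_e)$. If $\hat y_e<1/2-\delta$, the right side exceeds one. If $\hat y_e>1/2+\delta$, no node of $e$ is contested, and $p_e\ge\hat y_e$. Otherwise Lemma~\ref{lem:gauss} gives $p_e\ge\frac25\cdot10\delta$, and
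\[1-p_e\le1-4\delta\le\frac{1-2\delta}{1+2\delta}\le\alpha(1-\hat y_e).\]
This proves the claim. When $y_e\ge2/5$, Lemma~\ref{lem:split} turns it into
\[1-p_e\le\alpha(1-y_e)+30\Delta_e.\]
The same bound holds when $y_e<2/5$, because then $\alpha(1-y_e)\ge1$.

\paragraph{Total cost}
A crowded hyperedge costs at most one. By Lemmas~\ref{lem:split} and~\ref{lem:crowd}, the expected cost is at most
\[(\alpha+O(\ell^{-2}))L+P\le(\alpha+O(\ell^{-2}))(1+1/\ell)\OPT=(2-4\delta+O(1/\ell))\,\OPT.\]
Substituting the value of $\delta$ gives the theorem.
\end{proof}

\subsection{Matching Hardness}
Austrin, Khot and Safra~\cite{AKS} proved that, for all sufficiently large~$d$, \vc in graphs of maximum degree $d$ is Unique Games-hard to approximate within $2-(2+o_d(1))\frac{\ln\ln d}{\ln d}$, under randomized reductions. We transfer this bound by an incidence construction like those in~\cite{Cao,Vel}.

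\begin{theorem}\label{thm:hard}
For $k\ge3$, an $\alpha$-approximation for \mcc with $w_e\in\{0,1\}$ gives an $\alpha$-approximation for \vc in graphs of maximum degree~$k$. Hence approximating \mcc within $2-(2+o(1))\frac{\ln\ln k}{\ln k}$ is Unique Games-hard under randomized reductions.
\end{theorem}
\begin{proof}
Let $H$ be a simple graph of maximum degree at most~$k$. Create one node for each edge of~$H$, and $k-\deg(i)$ private nodes for each vertex~$i$. Let $e_i$ consist of the edges at $i$ and the private nodes of~$i$. Give each $e_i$ weight $w_{e_i}=1$, and all other hyperedges weight~$0$. Two sets $e_i,e_j$ share one node if $ij$ is an edge, and are disjoint otherwise.

Given a vertex cover~$C$, use the sets $e_i$ with $i\notin C$ as clusters and make the other nodes singletons. This costs~$|C|$. Conversely, take any clustering. Since $k-1\ge2$, every set of $k+1$ nodes contains at most one~$e_i$. By averaging, at most a $1/(k+1)$ fraction of the hyperedges in a cluster of size above $k$ have weight one. So breaking every cluster other than the $e_i$ into singletons does not raise the cost. The vertices $i$ for which $e_i$ is not a cluster now form a vertex cover, and its size equals the cost.
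\end{proof}

A recent preprint~\cite{UG} announces a proof of the Unique Games Conjecture. With that result, Theorem~\ref{thm:hard} gives NP-hardness under randomized reductions.

\paragraph{Integrality gaps}
The choice $H=K_{k+1}$, for which $\OPT=k$, shows why stronger relaxations were needed. The LP of~\cite{GVW} has a metric $x_{uv}$ and cut variables $x_e$ with $\max_{u,v\in e}x_{uv}\le x_e\le\frac1{k-1}\sum_{\{u,v\}\subseteq e}x_{uv}$. Setting $x_{uv}=x_{e_i}=2/k$, and all other $x_e=1$, costs $2(k+1)/k$. So its gap is~$\Omega(k)$. Giving each $e_i$ weight $1/2$ is a fractional cover of cost $(k+1)/2$. Together with Theorem~\ref{thm:all}, this shows that the cluster LP has gap $2-\Theta(1/k)$, so it cannot by itself yield Theorem~\ref{thm:main}.

\section{Discussion}
\mcc with probability constraints can be approximated within a factor below two for every fixed $k\ge3$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its approximation threshold is $2-(2\pm o(1))\frac{\ln\ln k}{\ln k}$. To this precision, the problem is exactly as hard as \vc in graphs of degree~$k$.

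Several questions remain. Theorem~\ref{thm:main} needs very large~$k$, and we have not optimized Theorem~\ref{thm:all}, so the threshold for any particular small $k$ is open. Our relaxation is far larger than that of~\cite{GVW}, and it would be useful to reach the same factors in time~$n^{O(k)}$. Finally, our proofs treat one motif size at a time. They do not cover the mixed objective, to which the $4(k-1)$ bound also applies.

\begin{thebibliography}{99}\small
\bibitem{ACN} N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM} 55(5), 2008.
\bibitem{AVB} I. Amburg, N. Veldt, A. R. Benson. Clustering in graphs and hypergraphs with categorical edge labels. \emph{WWW}, 2020.
\bibitem{AKS} P. Austrin, S. Khot, M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. \emph{Theory of Computing} 7:27--43, 2011.
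\bibitem{AK} S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
\bibitem{BBC} N. Bansal, A. Blum, S. Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem{BRS} B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{Cao} N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster LP for correlation clustering. \emph{STOC}, 2024. arXiv:2404.17509.
\bibitem{CLLN} V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. \emph{FOCS}, 2023.
\bibitem{CLN} V. Cohen-Addad, E. Lee, A. Newman. Correlation clustering with Sherali--Adams. \emph{FOCS}, 2022.
\bibitem{Fuk} T. Fukunaga. LP-based pivoting algorithm for higher-order correlation clustering. \emph{COCOON}, 2018.
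\bibitem{GVW} D. F. Gleich, N. Veldt, A. Wirth. Correlation clustering generalized. \emph{ISAAC}, 2018. arXiv:1809.09493.
\bibitem{Hal} E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. \emph{SIAM J. Comput.} 31(5), 2002.
\bibitem{KT} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49(5), 2002.
\bibitem{LDPM} P. Li, H. Dau, G. J. Puleo, O. Milenkovic. Motif clustering and overlapping clustering for social network analysis. \emph{INFOCOM}, 2017.
\bibitem{LPM} P. Li, G. J. Puleo, O. Milenkovic. Motif and hypergraph correlation clustering. arXiv:1811.02089.
\bibitem{UG} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
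\bibitem{Vel} N. Veldt. Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. \emph{ICML}, 2023. arXiv:2208.06506.
\end{thebibliography}
\end{document}
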